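# On which networks, and for how long, synchronization protects from noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabareau, Slotine and Pham showed that a balanced network of noisy nonlinear systems follows its noise-free dynamics, provided that the network is synchronized and the dynamics are robust to perturbations. We replace these three assumptions by a computable criterion. We consider $n$ identical units with a smooth one-sided Lipschitz drift of polynomial growth, a common initial state and additive noise of any fixed intensity, coupled diffusively along an arbitrary weighted directed graph. Uncoupled variables are allowed under structural conditions met by FitzHugh–Nagumo neurons. On a bounded time interval, the largest root-mean-square error of a unit is bounded above and below by multiples of $\sqrt\eta$, where $\eta$ is a collision time of two random walks on the graph.

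Suppose further that the units are dissipative, are coupled in all variables, and start on a stable hyperbolic limit cycle. For small $\eta$, the network then agrees with its linearization up to $O(\eta(1+t))$ until a time of order $\max\{\eta^{-1/2},(\eta\log n)^{-1}\}$. A counterexample shows that this time is optimal over directed networks with $n\gtrsim\eta^{-2}$. For an exponentially stable trajectory, the optimal size-independent time is of order $1/\eta$.

## Author Summary

Coupled cells can be more precise than isolated ones. We ask which wiring diagrams have this effect and how long it lasts. For a class of nonlinear models started from a common state, one number answers the first question: the time that two random walkers, released from the same cell, spend together. Synchrony of the whole population is not needed. The duration depends on the dynamics. In a very large directed network of oscillators, a rare local accident can spread and end the protection much earlier than ordinary phase diffusion would. For oscillators coupled in all their variables, we determine how early this can happen.

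## Introduction

The collective enhancement of precision was analysed for nonlinear systems by Tabareau, Slotine and Pham [1]. They assume that the network is balanced (H1), that the Hessian of the drift is bounded (H2), that the dynamics are robust to small perturbations (H3), and that $\mathbb E\sum_{i<j}|x_i-x_j|^2\le\rho$ (H4). They conclude that the spatial mean obeys the noise-free equation up to a perturbation of size
$$\frac{\rho\|\mathbf H\|}{2n^2}+\frac{\sigma}{\sqrt n}.\tag{1}$$
The passage from this perturbation to an error on trajectories is the content of (H3), which they leave unproved for their FitzHugh–Nagumo (FN) example. A time limit is necessary there, because the phase of a limit cycle diffuses.

Later work has mostly followed two directions. The first concerns the graph. Fluctuations of linear or linearized networks are well understood, including directed ones [2,3]. For a scalar saturated gradient system on an undirected graph, Bouvrie and Slotine [4] bound the fluctuations from both sides by the extreme nonzero Laplacian eigenvalues. Medvedev and Zhuravytska [5] relate denoising in bursting cells to algebraic connectivity and effective resistance.

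The second direction concerns long times. Giacomin, Poquet and Shapira [6] show that one oscillator with noise variance $\varepsilon$ loses its phase on the time scale $1/\varepsilon$. Luçon and Poquet [7] prove phase diffusion on the time scale $n$ for the complete graph, with a small bounded drift and nondegenerate coupling and noise.

Here we treat nonlinear units on arbitrary directed graphs, with constants that do not depend on the graph or its size. Theorem 1 gives two-sided error estimates on bounded intervals. Theorem 2 gives estimates over long times for stable trajectories and cycles, when all variables are coupled. Theorem 3 shows that its polynomial time scales cannot be improved in that class. To our knowledge, neither the nonlinear criterion nor these time scales were known.

## Results

### General analytical result

Consider the network
$$dx_i=\Big(f(x_i,t)+\sum_j a_{ij}\,\Pi(x_j-x_i)\Big)dt+\sigma\,dW_i,\qquad x_i(0)=\bar x(0),\quad i=1,\dots,n,\tag{2}$$
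where $\bar x$ solves $\dot{\bar x}=f(\bar x,t)$ in $\mathbb R^d$. The weights $a_{ij}\ge0$ are arbitrary, with $a_{ii}=0$, and the $W_i$ are independent standard Brownian motions. The matrix $\Pi$ is the orthogonal projection onto the coupled variables, and $\Pi'=I-\Pi$. The noise matrix satisfies $\Pi\sigma=\sigma\neq0$. We use two hypotheses, for some $\ell\ge1$.

**(A1)** The drift $f$ is smooth. Together with its $x$-derivatives up to order three, it is bounded by a polynomial in $|x|$, uniformly in $t$. Moreover $\xi\cdot Df(x,t)\xi\le\ell|\xi|^2$ for all $\xi,x,t$.

**(A2)** The map $\Pi'f$ is affine in $x$, and $|\Pi\,Df\,\Pi'|,\ |\Pi'Df\,\Pi|\le\ell$. This condition is empty when $\Pi=I$.

Let $(Lg)_i=\sum_ja_{ij}(g_i-g_j)$, and let $P_t=e^{-tL}$ be the transition matrix of the associated random walk. A *readout* is an average $x_\mu=\sum_i\mu_ix_i$, where $\mu$ is a probability vector. Define
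$$q_\mu(t)=\int_0^t\sum_j(\mu P_s)_j^2\,ds,\qquad b_\mu(t)=\int_0^t\sum_j(\mu P_{t-s})_j\,q_j(s)\,ds,\qquad \eta=\max_iq_i(1),$$
where the index $i$ stands for $\mu=\delta_i$. Thus $q_\mu(t)$ is the expected time that two independent walks with initial law $\mu$ spend together before time $t$. We always have $1/n\le\eta\le1$. Finally, let
$$\kappa=\tfrac12\sum_{k,l}(\sigma\sigma^T)_{kl}\,\partial_k\partial_lf(\bar x(0),0).$$

We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The constants $c$, $C$, and those implicit in $O(\cdot)$ and $\asymp$, never depend on $n$, on the weights or on $\mu$.

**Theorem 1.** *Assume (A1) and (A2), and fix $T>0$. For every network, every readout and $0\le t\le T$,*
$$\mathbb E\,x_\mu(t)-\bar x(t)=b_\mu(t)\big(\kappa+O(\sqrt t)\big),\qquad \operatorname{Cov}x_\mu(t)=q_\mu(t)\big(\sigma\sigma^T+O(t)\big).\tag{3}$$
*In particular,*
$$\|x_\mu(t)-\bar x(t)\|_2\le C\Big(b_\mu(t)+\sqrt{q_\mu(t)}\Big).\tag{4}$$
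*If $\kappa\ne0$, the reverse inequality holds, with another constant, on an interval $[0,t_0]$ independent of the network. Whatever the value of $\kappa$,*
$$\max_i\sup_{t\le T}\|x_i(t)-\bar x(t)\|_2\asymp\sqrt\eta .\tag{5}$$

Along a sequence of networks, all units are therefore protected if and only if $\eta\to0$. The term $q_\mu$ is the familiar variance of a linear network. The term $b_\mu$ is a nonlinear bias, which measures how noisy the units feeding the readout are. For the mean of uncoupled units, $q_\mu=t/n$ but $b_\mu=t^2/2$.

For the spatial mean $x^\bullet$ of a balanced network, $q_\mu(t)=t/n$. We show in **Methods** that if (H4) holds on $[0,T]$, then $b_\mu\le C(\rho/n^2+1/n)$. So (4) contains a bound of the form (1), now for the trajectory itself and without (H2) or (H3).

### Duration of the protection

Now take $\Pi=I$; the noise may still be degenerate. Put $J(t)=Df(\bar x(t),t)$, and let $U(t,s)$ be the fundamental matrix of $\dot\xi=J(t)\xi$. The linearized network is the Gaussian process
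$$g_i(t)=\sum_j\int_0^tP_{t-s}(i,j)\,U(t,s)\,\sigma\,dW_j(s).$$
We consider two kinds of noise-free trajectory.

**(C)** The drift is autonomous and $\bar x$ is a nonconstant periodic solution with $d-1$ Floquet multipliers in the open unit disc. We set $h(t)=1+t$.

**(S)** The trajectory $\bar x$ is bounded, and $|U(t,s)|\le Ce^{-\gamma_0(t-s)}$ for $t\ge s$ and some $\gamma_0>0$. We set $h(t)=1$.

Both conditions are local, so other attractors may be present.

**Theorem 2.** *Assume $\Pi=I$, (A1), that $x\cdot f(x,t)$ is bounded above, and (C) or (S). There are $c,C>0$ such that every network with $\eta\le c$ satisfies*
$$\max_i\|x_i(t)-\bar x(t)-g_i(t)\|_2\le C\eta\,h(t)\tag{6}$$
*in the following ranges.*

- *In case (C), for $1+t\le c\,\max\{\eta^{-1/2},\ (\eta\log n)^{-1}\}$.*
- *In case (S), for $t\le c/\eta$. If $n\le e^{c/\eta}$, also for $t\le e^{c/\eta}$.*

Since $U$ is bounded, every readout has error at most $C(\eta h(t)+\sqrt{q_\mu(t)})$. As $\eta\to0$, this tends to zero uniformly over the stated ranges. For a balanced network of oscillators, the counterpart of (1) is
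$$\|x^\bullet(t)-\bar x(t)\|_2\le C\Big(\eta(1+t)+\sqrt{t/n}\Big).$$
Gronwall's inequality alone would reach only times of order $\log(1/\eta)$.

The analogy with a single oscillator suggests that protection should last until time $1/\eta$ in case (C), and exponentially long in case (S). On large networks both guesses are false.

**Theorem 3.** *There are $f$ and $\sigma$ on $\mathbb R^3$ satisfying the hypotheses of Theorem 2 in case (C), with the following property. For all large integers $m$ and all $n\ge m^2$, there is a directed network of $n$ units with $1/m\le\eta\le2/m$ in which*
$$\mathbb P\big(|x_i(t)-\bar x(t)|\ge\tfrac12\big)\ge\tfrac12$$
*for some unit $i$ and some $t\le C\max\{\sqrt m,\ m/\log n\}$. The same holds for a system in case (S), for all $n\ge e^{Cm}$ and with $t\le Cm$.*

### Networks of noisy FN oscillators

The FN model of [1] has $x=(v,w)$ and
$$f=\Big(\mathsf c\,(v-\tfrac13v^3+w+I(t)),\ -\tfrac1{\mathsf c}(v-\mathsf a+\mathsf b w)\Big),\qquad \mathsf b,\mathsf c>0,$$
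with coupling and noise acting on $v$ only. For a smooth bounded input, (A1) and (A2) hold, and $\kappa=(-\mathsf c\sigma^2\bar v(0),0)$. Theorem 1 thus applies on every graph, with no assumption that the voltages are bounded.

For the all-to-all weights $a_{ij}=k/n$, we have $\sum_jP_s(i,j)^2=\frac1n+(1-\frac1n)e^{-2ks}$. Hence
$$\max_i\sup_{t\le T}\|x_i-\bar x\|_2\asymp\frac1{\sqrt{1+k}}+\frac1{\sqrt n},\qquad \sup_{t\le T}\|x^\bullet-\bar x\|_2\asymp\frac1{1+k}+\frac1{\sqrt n},$$
where the second lower bound requires $\bar v(0)\neq0$. On bounded intervals, this proves the conclusion that [1] obtained conditionally on (H3), with exact rates. If both variables are coupled and $\bar x$ satisfies (C) or (S), Theorem 2 applies too.

### Some extensions and other examples

**Networks with many inputs.** Let $d_*=\min_i\sum_ja_{ij}$ and $a^*=\max_{i,j}a_{ij}$. The forward equation gives $\partial_tP_t(i,j)\le a^*-d_*P_t(i,j)$. Therefore $P_t(i,j)\le e^{-d_*t}+a^*/d_*$, and
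$$\eta\le(1+a^*)/d_*.$$
With links of fixed strength, it is enough for each unit to receive many inputs, however they are arranged. This covers the probabilistic networks simulated in [1].

**Lattices.** On the torus $(\mathbb Z/N\mathbb Z)^\nu$ with nearest-neighbour weight $k\ge1$, the standard estimate $P_t(i,i)\asymp1/n+(1+kt)^{-\nu/2}$ gives
$$\eta\asymp\frac1n+\begin{cases}k^{-1/2},&\nu=1,\\ k^{-1}\log(1+k),&\nu=2,\\ k^{-1},&\nu\ge3.\end{cases}$$
A long ring is thus protected as soon as $k\to\infty$, whereas a large spectral gap requires $k\gg n^2$. On tori, the size also disappears from the long-time estimate.

**Corollary 4.** *Under the hypotheses of Theorem 2 in case (C), every such torus with $\eta\le c$ satisfies (6) for $1+t\le c/(\eta\log(1/\eta))$. The constants may depend on $\nu$, but not on $N$ or $k$.*

**Matrix gains and Hindmarsh–Rose oscillators.** On balanced networks, an averaged version of Theorem 1 allows matrix gains as in [1] and does not need (A2). Replace the coupling in (2) by $-(\mathcal Lx)_i=\sum_jK_{ji}(x_j-x_i)$, allow any $\sigma$, and put
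$$\mathsf q(t)=\frac1n\int_0^t\|e^{-s\mathcal L}(I\otimes\sigma)\|_{\rm HS}^2\,ds.$$

**Proposition 5.** *Assume (A1). Let the $K_{ji}$ be symmetric positive semidefinite, with $\sum_jK_{ji}=\sum_jK_{ij}$ for all $i$. For $t\le T$,*
$$\frac1n\sum_i\mathbb E|x_i(t)-\bar x(t)|^2=\mathsf q(t)(1+O(t)).$$
*If $D^2f$ is bounded, then also $\mathbb E|x^\bullet(t)-\bar x(t)|\le C(\mathsf q(t)+n^{-1/2})$.*

The Hindmarsh–Rose drift in [1] satisfies (A1). Indeed, the only unbounded terms of $\xi\cdot Df\,\xi$ are $-3V^2\xi_1^2+O(|V||\xi_1||\xi|)$, and their sum is at most $C|\xi|^2$. With all-to-all voltage coupling $k/n$, we have $\mathsf q(t)\le\sigma^2(t/n+1/(2k))$. So these oscillators are also protected on bounded intervals.

## Discussion

In the class studied here, protection is a local property. It requires that each unit average many independent noise sources within one unit of time. Distant units need not communicate at all.

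The times in Theorem 2 come from a competition between rare events and their spread. By time $t$, an oscillator makes a phase error of order one with probability about $e^{-c/(\eta t)}$. A unit can be influenced by about $\min\{n,e^{Ct}\}$ places where this might occur. Balancing the two gives the time in case (C), and Theorem 3 realizes this mechanism.

Several restrictions remain. The units start from a common state, as in (H3). Theorem 2 requires all variables to be coupled; voltage coupling alone can dephase neural oscillators [8], so an extension would need further hypotheses. The examples in Theorem 3 are unbalanced, and we do not know the optimal time for undirected networks. On the complete graph, [7] reaches times of order $n$ and identifies the limiting phase process, which we do not attempt.

## Methods

The matrices $L$ and $P_t$ act on the unit index. For an array $\xi=(\xi_i)$, we write $|\xi|=(|\xi_i|)_i$, and inequalities between arrays are entrywise. Jensen's inequality gives
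$$q_\mu\le\sum_i\mu_iq_i,\qquad q_i(t+s)\le q_i(t)+\sum_jP_t(i,j)q_j(s).\tag{7}$$
Hence $\max_iq_i$ is subadditive, and
$$q_\mu(t)\le\eta(1+t),\qquad\int_0^\infty e^{-r}\sum_jP_r(i,j)^2\,dr\le2\eta.\tag{8}$$

Let $\mathcal D_{j,s}$ denote the Malliavin derivative with respect to $W_j$ at time $s$. Under (A1), equation (2) has a unique global solution, which is Malliavin differentiable, and its derivative solves the linearized equation [9]. We use Gaussian integration by parts and the Clark–Ocone formula [10]. With the Burkholder and Minkowski inequalities, the latter gives, for $p\ge2$,
$$\|X-\mathbb EX\|_p^2\le C_p\sum_j\int\|\mathcal D_{j,s}X\|_p^2\,ds.\tag{9}$$

### Proof of the general analytical result

Put $Q_r=\int_0^rP_s\,ds$.

**Lemma 6.** *Let $\dot\xi_i=J_i(t)\xi_i-\Pi(L\xi)_i$, where the matrices $J_i$ satisfy the bounds involving $\ell$ in (A1) and (A2). For $0\le r\le T$,*
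$$|\Pi\xi(s+r)|\le e^{\ell r}P_r|\Pi\xi(s)|+CQ_r|\xi(s)|,\qquad|\Pi'\xi(s+r)|\le e^{\ell r}|\Pi'\xi(s)|+CQ_r|\xi(s)|.$$
*If $\Pi=I$, then $|\xi(s+r)|\le e^{\ell r}P_r|\xi(s)|$ for all $r\ge0$.*

*Proof.* Set $\alpha(r)=e^{-\ell r}|\Pi\xi(s+r)|$ and $\beta(r)=e^{-\ell r}|\Pi'\xi(s+r)|$. Almost everywhere, $\dot\alpha\le-L\alpha+\ell\beta$ and $\dot\beta\le\ell\alpha$. This settles the case $\Pi=I$, where $\beta=0$. In general,
$$\alpha(r)\le P_r\alpha(0)+\ell Q_r\beta(0)+\ell^2\int_0^rQ_{r-u}\,\alpha(u)\,du .$$
Iterate this inequality, using $Q_{r-u}P_u\le Q_r$ and $Q_{r-u}Q_u\le uQ_r$. The series converges and gives $\alpha(r)\le P_r\alpha(0)+CQ_r|\xi(s)|$. Integrating $\dot\beta\le\ell\alpha$ gives the second bound. ∎

**Moments.** Let $z(t)=\int_0^tP_{t-s}\sigma\,dW(s)$ and $y=x-\bar x-z$. The variable $z_\mu(t)$ is centred Gaussian with covariance $q_\mu(t)\sigma\sigma^T$, and $q_\mu(t)\le t$. We have
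$$\dot y_i=[f(x_i,t)-f(\bar x+z_i,t)]-\Pi(Ly)_i+[f(\bar x+z_i,t)-f(\bar x,t)].$$
The first bracket equals $J_iy_i$, where $J_i$ is an average of Jacobians. The second has $L^p$ norm $O(\sqrt t)$. Lemma 6 and Duhamel's formula give
$$\|x_i(t)-\bar x(t)\|_p\le C_p\sqrt t .\tag{10}$$

**Covariance.** Apply Lemma 6 to the linearized equation, whose initial value at time $s$ is $\sigma$ at unit $j$ and zero elsewhere. This gives the deterministic bounds
$$|\mathcal D_{j,s}x_i(t)|\le C(P_{t-s}+Q_{t-s})(i,j),\qquad|\Pi'\mathcal D_{j,s}x_i(t)|\le CQ_{t-s}(i,j).$$
Also $\Pi y(t)=\int_0^tP_{t-r}\,\Pi[f(x(r),r)-f(\bar x(r),r)]\,dr$. Differentiate this identity, and use (10) to bound $Df(x_i)$ in $L^p$. Since $\Pi'z=0$, we obtain
$$\|\mathcal D_{j,s}y_\mu(t)\|_p\le C_p\big(t\,\mu P_{t-s}+\mu Q_{t-s}\big)_j .$$
By Cauchy–Schwarz, $\sum_j(\mu Q_r)_j^2\le r\,q_\mu(r)$. So (9) yields
$$\|x_\mu(t)-\mathbb Ex_\mu(t)-z_\mu(t)\|_p\le C_p\,t\sqrt{q_\mu(t)}.\tag{11}$$
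This proves the covariance formula in (3).

**Bias.** Let $\hat x_j=\mathbb Ex_j$ and $\varepsilon_j=\mathbb Ef(x_j,t)-f(\hat x_j,t)$. By (A2), $\Pi'\varepsilon_j=0$. Expand $f$ to second order at $\hat x_j$. By (10) and (11), the remainder is $O(q_j^{3/2})$ and $\hat x_j(t)=\bar x(0)+O(\sqrt t)$. Hence
$$\varepsilon_j(t)=q_j(t)\big(\kappa+O(\sqrt t)\big).$$

The array $\xi=\hat x-\bar x$ solves $\dot\xi_i=J_i\xi_i-\Pi(L\xi)_i+\varepsilon_i$, with bounded $J_i$ satisfying the assumptions of Lemma 6. Write $q=(q_i)$ and $b=(b_i)$, so that $b(t)=\int_0^tP_{t-s}q(s)\,ds$ and $b_\mu=\sum_i\mu_ib_i$. The array $b$ is nondecreasing, and
$$\int_0^tQ_{t-s}q(s)\,ds=\int_0^tb(s)\,ds\le t\,b(t),\qquad P_{t-s}b(s)\le b(t).$$
Lemma 6 therefore gives $|\xi(t)|\le Cb(t)$ and $|\Pi'\xi(t)|\le Ct\,b(t)$. Finally,
$$\Pi\xi(t)=\int_0^tP_{t-s}\big(\varepsilon(s)+\Pi J(s)\xi(s)\big)ds=b(t)\big(\kappa+O(\sqrt t)\big).$$
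This completes the proof of (3).

**Consequences.** Inequality (4) and its converse for small $t$ follow directly from (3). The upper bound in (5) follows from (4) and (8). Fix $t_1\le T$ so small that (3) gives $\operatorname{tr}\operatorname{Cov}x_i(t_1)\ge c\,q_i(t_1)$. By subadditivity, $\max_iq_i(t_1)\ge\eta/\lceil1/t_1\rceil$, which gives the lower bound. ∎

**Comparison with (1).** For a balanced network the uniform $\mu$ is invariant. Then $b_\mu(t)=\int_0^t\bar q$, where $\bar q=\frac1n\sum_iq_i$ is subadditive by (7). Under (H4), $\frac1n\sum_i\mathbb E|x_i-x^\bullet|^2\le\rho/n^2$. Thus
$$c\,\bar q(t_1)\le\frac1n\sum_i\operatorname{tr}\operatorname{Cov}x_i(t_1)\le\frac{2\rho}{n^2}+\frac Cn,$$
and $b_\mu\le C(\rho/n^2+1/n)$ on $[0,T]$.

### Proof of the long-time estimate

Diffusive coupling cannot increase the maximum of a convex function of the states. This is the principle behind invariant regions for reaction–diffusion systems [11]. We combine it with Gaussian integration by parts, which reduces the effect of the noise from $\sqrt\eta$ to $\eta$ per unit time. All constants below are uniform in $t$.

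**Step 1: a convex Lyapunov function.** Put $F^0(u,t)=f(\bar x(t)+u,t)-f(\bar x(t),t)$. We first construct, near $u=0$, a function $V^0(u,t)$ such that
$$V^0(0,t)=0,\qquad V^0\ge c|u|^2,\qquad(\partial_t+F^0\cdot\nabla)V^0\le-\gamma V^0,$$
with $\gamma>0$ in case (S) and $\gamma=0$ in case (C).

In case (S), take $V^0=\int_t^\infty|U(s,t)u|^2ds$. Its derivative along $F^0$ is $-|u|^2+O(|u|^3)$.

In case (C), let $\varphi_s$ be the flow. Near the cycle there is a smooth isochron map $\Theta$, defined modulo the period, with $\Theta(\bar x(t))=t$ and $\nabla\Theta\cdot f=1$. The vector $\omega(x)=x-\bar x(\Theta(x))$ has length comparable to the distance from the cycle, so $|\omega(\varphi_sx)|\le Ce^{-cs}|\omega(x)|$; see [6, Section 2]. For a large fixed $S$, the function $R(x)=\int_0^S|\omega(\varphi_sx)|^2ds$ satisfies
$$R\ge c|\omega|^2,\qquad\nabla R\cdot f=|\omega\circ\varphi_S|^2-|\omega|^2\le0 .$$
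Let $\psi^0(u,t)=\Theta(\bar x(t)+u)-t$, lifted so that $\psi^0(0,t)=0$. It is constant along $F^0$. Since $|u|\le|\omega(\bar x+u)|+C|\psi^0|$, we may take $V^0=(\psi^0)^2+R(\bar x(t)+u)$.

We now extend these objects globally. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on the unit ball and $0$ outside the ball of radius $2$. Let $V_2$ be the quadratic Taylor polynomial of $V^0$ at $u=0$. Set
$$V=V_2+\chi(u/2\delta)(V^0-V_2),\qquad F=\chi(u/\delta)F^0-K_1(1-\chi(u/\delta))\,u .$$
We have $\nabla^2V=\nabla^2V_2+O(\delta)$. For a small fixed $\delta$, it follows that $cI\le\nabla^2V\le CI$, $V\asymp|u|^2$, $|\nabla V|\le C|u|$ and $u\cdot\nabla V\ge V$. Also $|\partial_tV|\le C|u|^2$, and $V=V^0$ on the support of $\chi(u/\delta)$. Hence, for large $K_1$,
$$\mathscr DV\le-\gamma V\quad\text{everywhere},\qquad\text{where }\mathscr D=\partial_t+F\cdot\nabla .\tag{12}$$

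The field $F$ equals $F^0$ for $|u|\le\delta$, is linear for $|u|\ge2\delta$, and has bounded first and second derivatives. Consequently
$$(1+|y|)\,|F(y+z)-F(y)-DF(y)z|\le C|z|^2 .\tag{13}$$
For $|y|\le4\delta$ this is Taylor's formula. For $|y|>4\delta$, the left side vanishes unless $|z|>|y|/2$, and then the Lipschitz bound suffices.

**Step 2: moments of the modified network.** Let
$$du=(F(u,t)-Lu)\,dt+\sigma\,dW,\qquad u(0)=0.$$
Let $\lambda-1$ be a Lipschitz constant of $F$, and define
$$S_r=e^{-\lambda r}P_r,\qquad z(t)=\int_0^tS_{t-s}\sigma\,dW(s),\qquad y=u-z,\qquad B=DF+\lambda I .$$
By (8), $\|z_i\|_p\le C\sqrt{p\eta}$ for $p\ge2$. The process $y$ solves $\dot y=F(y+z)+\lambda z-Ly$. If $\Phi(\cdot,t)$ is convex, then $\nabla\Phi(y_i)\cdot(y_j-y_i)\le\Phi(y_j)-\Phi(y_i)$. With (13), this gives
$$\frac d{dt}\Phi(y_i)+(L\Phi(y))_i\le\mathscr D\Phi(y_i)+\nabla\Phi(y_i)\cdot B(y_i)z_i+C\,\frac{|\nabla\Phi(y_i)|}{1+|y_i|}\,|z_i|^2 .\tag{14}$$

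Lemma 6 gives $|\mathcal D_{k,s'}y_j(s)|\le Ce^{(\lambda-1)(s-s')}P_{s-s'}(j,k)$. Let $G$ be a $C^1$ vector field whose derivative has polynomial growth, and let $r\le s$. Integrate by parts with respect to the noise on $[r,s]$, conditionally on the past $\mathcal F_r$. By (8),
$$\Big|\mathbb E\big[G(y_j(s))\cdot\big(z(s)-S_{s-r}z(r)\big)_j\,\big|\,\mathcal F_r\big]\Big|\le C\eta\ \mathbb E\big[\,|DG(y_j(s))|\,\big|\,\mathcal F_r\big].\tag{15}$$

Take $\Phi=V^p$ in (14), for an integer $p\ge1$, and take $r=0$ and $G=V^{p-1}B^T\nabla V$ in (15). Since $|\nabla V|^2\le CV$ and $D^2F$ is supported in a fixed ball, $|DG|\le CpV^{p-1}$. Set $M_i=\mathbb EV(y_i,t)^p$. Using (12) and Hölder's inequality, we get
$$\dot M_i+(LM)_i\le-\gamma pM_i+Cp^2\eta\,M_i^{1-1/p},$$
with $C$ independent of $p$. At an index where $M_i$ is maximal, $(LM)_i\ge0$. Wherever it is positive, $Y=\max_iM_i^{1/p}$ thus satisfies $\dot Y\le-\gamma Y+Cp\eta$ almost everywhere. Since $Y(0)=0$,
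$$\|y_i(t)\|_p+\|u_i(t)\|_p\le C\sqrt{p\,\eta\,h(t)}\qquad\text{for all }t\ge0,\ p\ge2.\tag{16}$$
Optimizing over $p$, we find $c_1>0$ such that
$$\mathbb P(|u_i(t)|>\delta)+\mathbb P(|y_i(t)|>\delta)\le C\epsilon(t),\qquad\epsilon(t):=\exp\Big(-\frac{c_1}{\eta h(t)}\Big).\tag{17}$$

We choose the constant $c$ of Theorem 2 last. Since $n\ge1/\eta$, all the ranges of the theorem satisfy $\eta h\le c$ and $\epsilon\le\eta^{c_1/c}$.

**Step 3: return to the original network.** Let $e=x-\bar x-u$. We show that $\|e_i(t)\|_2\le C\eta$ in the ranges of the theorem, by two different bounds.

First,
$$\dot e_i=f(x_i,t)-f(\bar x+u_i,t)-(Le)_i+(F^0-F)(u_i,t).$$
The last term has polynomial growth and vanishes for $|u_i|\le\delta$. Lemma 6, (16) and (17) give
$$\|e_i(t)\|_2\le Ce^{\ell t}\epsilon(t)^{1/4}.$$
This is at most $C\eta$ when $1+t\le c\eta^{-1/2}$ in case (C), and when $t\le c/\eta$ in case (S). Indeed, in both cases $\ell t\le c_1/(8\eta h)$ if $c$ is small.

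Second, $e$ vanishes until some $|u_i|$ exceeds $\delta$. To estimate this event we use the factorization method [12]. For $p\ge8$ and $\alpha=2/p$,
$$z(s)=\frac{\sin\pi\alpha}\pi\int_0^s(s-r)^{\alpha-1}S_{s-r}\,\Xi(r)\,dr,\qquad\Xi(r)=\int_0^r(r-r')^{-\alpha}S_{r-r'}\,\sigma\,dW(r').$$
Split the integral for the variance of $\Xi_j$ at the lag $\eta$. By (8), this variance is at most $C\eta^{1-2\alpha}$. Hence $\mathbb E|\Xi_j|^p\le\eta^{-2}(Cp\eta)^{p/2}$.

If $p'$ is conjugate to $p$, then $\int_0^\infty r^{(\alpha-1)p'}e^{-rp'}dr\le p$. Hölder's inequality and the stochasticity of $P$ give
$$\sup_{s\le t}\max_i|z_i(s)|^p\le2^p\int_0^t\sum_j|\Xi_j(r)|^p\,dr .$$
Likewise, the identity $y(s)=\int_0^sS_{s-r}(F(u)+\lambda u)\,dr$ bounds $\sup_{s\le t}\max_i|y_i(s)|^p$ by $C^p\int_0^t\sum_j|u_j|^p$. With (16),
$$\mathbb E\sup_{s\le t}\max_i|u_i(s)|^p\le nt\,\eta^{-2}\,(Cp\eta h(t))^{p/2}.$$
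Take $p$ to be a small multiple of $1/(\eta h(t))$. After decreasing $c_1$ if necessary, the probability that some $|u_i|$ exceeds $\delta$ by time $t$ is at most $nt\,\eta^{-2}\epsilon(t)$.

Since $x\cdot f$ is bounded above, Itô's formula and convexity show that $M_i=\mathbb E|x_i|^4$ satisfies $\dot M+LM\le C\sqrt M$. Thus $\|x_i(t)\|_4\le C\sqrt{1+t}$, and Cauchy–Schwarz gives
$$\|e_i(t)\|_2\le C(1+t)\big(n\,\eta^{-2}\epsilon(t)\big)^{1/4}.\tag{18}$$
In case (C) with $1+t\le c/(\eta\log n)$, we have $\epsilon\le n^{-c_1/c}$ and $1+t\le1/\eta\le n$. So (18) is at most $C\eta$ for small $c$. The same conclusion holds in case (S) when $n,t\le e^{c/\eta}$.

**Step 4: linearization.** It remains to prove $\|u_i-g_i\|_2\le C\eta h$. Put $N(u,t)=F(u,t)-J(t)u$, so that $|N|\le C|u|^2$. Then
$$u(t)-g(t)=\int_0^tU(t,s)P_{t-s}N(u(s),s)\,ds.\tag{19}$$
In case (S), (16) finishes the proof.

In case (C), let $Z(t)=\nabla\Theta(\bar x(t))$, which solves $\dot Z=-J^TZ$. By Floquet theory,
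$$\big|\big(I-\dot{\bar x}(t)Z(t)^T\big)U(t,s)\big|\le Ce^{-c(t-s)}.$$
So (16) and (19) control all of $u_i-g_i$ except the phase component $Z\cdot(u_i-g_i)$.

Put $\psi=\chi(u/\delta)\psi^0$. Then $\psi=Z\cdot u+O(|u|^2)$ and $|\mathscr D\psi|\le C\mathbf 1_{|u|>\delta}$. For large $K_2$, both functions $\Psi_\pm=\pm\psi+K_2V$ are convex. Define
$$G_\pm(y,t)=B(y,t)^T\nabla\Psi_\pm(y,t)\mp(J(t)+\lambda I)^TZ(t).$$
These fields vanish at $y=0$ and have bounded derivatives in $y$. A direct calculation gives
$$\Big(\frac d{dt}+L\Big)\big[Z\cdot(g-z)\big]=Z\cdot(J+\lambda I)z .$$
Subtract $\pm$ this identity from (14) with $\Phi=\Psi_\pm$, and integrate. As $V\ge0$,
$$\pm\big[\psi(y_i)-Z\cdot(g_i-z_i)\big](t)\le\int_0^tX^\pm_s\,ds+C\int_0^t\Big(P_{t-s}\big(|z|^2+\mathbf 1_{|y|>\delta}\big)(s)\Big)_i\,ds,\tag{20}$$
where
$$X_s^\pm=\sum_jP_{t-s}(i,j)\,G_\pm(y_j(s),s)\cdot z_j(s).$$
The last integral in (20) has $L^2$ norm at most $C\eta h$, by (17). Here and below $h=h(t)$.

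Fix a sign and drop it from the notation. From (15) and (16), for $r\le s\le t$,
$$\|X_s\|_2\le C\eta\sqrt h,\qquad\|\mathbb E[X_s\mid\mathcal F_r]\|_2\le C\eta\big(1+\sqrt h\,e^{-(s-r)}\big).$$
Let $I_s=\int_0^sX_r\,dr$ and $I^*=\sup_{s\le t}\|I_s\|_2$. Split $I_s$ at $s'=(s-\sqrt h)_+$ to obtain
$$\mathbb E[I_sX_s]\le C\eta I^*+\int_{s'}^s\|X_r\|_2\,\|\mathbb E[X_s\mid\mathcal F_r]\|_2\,dr\le C\eta I^*+C\eta^2h .$$
Since $I_s^2=2\int_0^sI_rX_r\,dr$, we get $(I^*)^2\le C\eta hI^*+C\eta^2h^2$. Therefore $I^*\le C\eta h$.

The bracket in (20) equals $Z\cdot(u_i-g_i)+O(|y_i|^2)$. Using both signs and (16), we conclude that $\|Z\cdot(u_i-g_i)\|_2\le C\eta h$. This proves Theorem 2. ∎

### Proof of optimality

We prove Theorem 3 with a binary tree along which a local failure propagates.

**The unit.** Write $x=(\zeta,w)\in\mathbb C\times\mathbb R$, and let $\sigma$ be the projection onto $\zeta$. Choose smooth functions $\alpha(\zeta)$ and $\beta(w)$ with values in $[0,1]$, such that

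- $\alpha=1$ for $|\zeta|\le\frac12$ and $\alpha=0$ for $|\zeta|\ge\frac34$;
- $\beta=0$ for $w\le\frac12$ and $\beta=1$ for $w\ge1$.

With $A=e^6$, set
$$f(\zeta,w)=\big((1+\mathrm i)\zeta-|\zeta|^2\zeta,\ -w+A\alpha(\zeta)+A\beta(w)\big).$$
Then (A1) holds and $x\cdot f$ is bounded above. The cycle $\bar x=(e^{\mathrm it},0)$ has Floquet exponents $0,-1,-2$.

**The network.** Take a binary tree of depth $H$, in which each internal vertex listens to its two children with weight $1$. Let $\mathsf L$ be its Laplacian and $\mathsf D$ the diagonal part of $\mathsf L$. Replace each vertex by a cluster of $m$ units. Links within a cluster have weight $k/m$, and each unit listens to every unit of its child clusters with weight $1/m$.

If $E$ is the $m\times m$ averaging matrix, then
$$P_t=e^{-t\mathsf L}\otimes E+e^{-t(k+\mathsf D)}\otimes(I-E).$$
Thus $\sum_jP_t(i,j)^2\le1/m+e^{-2kt}$, and this sum is at least $1/m$ at the leaves. So $1/m\le\eta\le2/m$ for $k\ge m$. We will choose $H$ with $m2^{H+1}\le n$. The remaining units, at least $m$ of them, form one separate cluster with weights $k$ divided by its size. This preserves the bounds on $\eta$.

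Let $X$ be the network on the tree itself, driven by the cluster averages of the noises, which have intensity $\sigma/\sqrt m$. Copy $X$ to the units of each cluster, and put
$$z'(t)=\int_0^tP_{t-s}\big(I\otimes(I-E)\big)\sigma\,dW.$$
Each $z'_i$ has variance $O(1/k)$. The array $x-X-z'$ solves an equation of the type in Lemma 6, with source $f(X+z')-f(X)$. Hence $x_i(t)-X_i(t)\to0$ in $L^2$ as $k\to\infty$, with all else fixed. It is therefore enough to show that the root of $X$ has $w\ge1$ at the required time, with probability tending to one as $m\to\infty$.

**Propagation.** All the variables $w_v$ stay nonnegative, and
$$\dot w_v\ge-3w_v+A\alpha(\zeta_v)+A\beta(w_v)+\sum_{v'\text{ child of }v}w_{v'} .$$
If $|\zeta_v|\le\frac12$ during at least half of a unit time interval, then $w_v\ge Ae^{-3}/2\ge1$ at its end. Once $w_v\ge1$, this remains true. After one more unit of time, $w_v\ge Ae^{-3}$ permanently. After another, the parent has $w\ge Ae^{-6}=1$. So a failure anywhere reaches the root within time $2H$.

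**A local failure.** Choose
$$H=\min\{\lfloor\log_2(n/m)\rfloor-1,\ \lfloor\sqrt m\rfloor\}\asymp\min\{\log n,\sqrt m\},\qquad\tau=12m/H,\qquad\delta=1/40 .$$
For large $m$ we have $\tau\le m$. At a leaf, write $\zeta=re^{\mathrm i(t+\theta)}$. Then
$$dr=\Big(r-r^3+\frac1{2mr}\Big)dt+\frac{dB}{\sqrt m},\qquad d\theta=\frac{dB'}{r\sqrt m},$$
with independent Brownian motions $B,B'$. On $|r-1|\le\delta$, the generator applied to $(r-1)^4$ is at most $-c(r-1)^4+C(r-1)^2/m\le C/m^2$. So $r$ stays in this interval until time $2m$ with probability $1-O(1/m)$.

Take two sibling leaves and condition on two such radial paths. Their phase difference is a centred Gaussian process with independent increments and variance rate in $[1/m,3/m]$. At time $\tau$, it lies within $\delta$ of $\pi$ with probability at least $ce^{-6m/\tau}=ce^{-H/2}$. With conditional probability at least $\frac12$, it then moves by at most $\delta$ during $[\tau,\tau+17]$. On this event, $|\zeta_1+\zeta_2|\le4\delta=\frac1{10}$ throughout that interval.

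Their parent solves
$$d\zeta=\big[(-1+\mathrm i)\zeta-|\zeta|^2\zeta+\zeta_1+\zeta_2\big]dt+m^{-1/2}dW .$$
Conditionally on two such leaf paths, $M=\mathbb E|\zeta|^2$ satisfies
$$\dot M\le-M-2M^2+\tfrac1{100}+\tfrac2m\qquad\text{on }[\tau,\tau+17].$$
For $m\ge100$, comparison gives $M(\tau+s)\le\frac1{2s}+\frac1{32}$. Thus $M\le\frac1{16}$ on $[\tau+16,\tau+17]$. The expected time in this interval during which $|\zeta|>\frac12$ is at most $\frac14$. By Markov's inequality, that time is at most $\frac12$ with probability at least $\frac12$.

Each of the $2^{H-1}$ pairs of siblings therefore triggers a failure by time $\tau+17$ with probability at least $ce^{-H/2}$. These triggering events are independent, and $2^He^{-H/2}\to\infty$. With probability tending to one, the root has $w\ge1$ at time $\tau+17+2H\le Cm/H$. This proves the claim in case (C).

**Case (S).** Replace the first component of $f$ by $1-\zeta$, and take $\bar x=(1,0)$. Each leaf is then an Ornstein–Uhlenbeck process with noise intensity $m^{-1/2}$. By the lower bound in Schilder's theorem, it satisfies $|\zeta|\le\frac12$ throughout $[1,2]$ with probability at least $e^{-Km}$, for some constant $K$ and all large $m$. Take $H=\lceil2Km\rceil$, so that $2^He^{-Km}\to\infty$. With probability tending to one, the root fails by time $2+2H\le Cm$. The construction needs at most $e^{Cm}$ units. ∎

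### Proofs of the extensions

**Corollary 4.** Fix $i$, and let $\Lambda$ be the ball of radius $\lceil6\nu k/\eta\rceil$ around it. The walk makes a Poisson number of jumps, with mean $2\nu k/\eta$, before time $1/\eta$. It therefore leaves $\Lambda$ by then with probability at most $e^{-1/\eta}$. Since $\eta\le C(1/n+k^{-1/2})$, we also have $|\Lambda|\le\min\{n,(Ck/\eta)^\nu\}\le\eta^{-C}$.

Define $x^\Lambda$ and $g^\Lambda$ by holding the units outside $\Lambda$ at $\bar x$ and $0$ respectively. The proof of Theorem 2 applies to this system, with $P$ replaced by the kernel $P^\Lambda\le P$ of the walk killed outside $\Lambda$. Indeed:

- the bounds (8) persist, and the row sums are at most one;
- inequality (14) persists because $V^p$ and $\Psi_\pm$ vanish at $0$;
- the fourth-moment bound persists because $\bar x$ is bounded.

In (18), $n$ becomes $|\Lambda|$. So (6) holds for $x^\Lambda$ and $g^\Lambda$ when $1+t\le c/(\eta\log(1/\eta))$.

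For $e=x-x^\Lambda$, the differential inequality in Lemma 6 gives
$$|e_i(t)|\le\int_0^te^{\ell(t-s)}\sum_{j\in\Lambda,\ j'\notin\Lambda}P^\Lambda_{t-s}(i,j)\,a_{jj'}\,|e_{j'}(s)|\,ds .$$
The kernel $P^\Lambda a$ integrates to the probability of leaving $\Lambda$ by time $t$. Hence
$$\|e_i(t)\|_2\le Ce^{\ell t}\sqrt{1+t}\;e^{-1/\eta}\le C\eta.$$
The same argument bounds $g_i-g_i^\Lambda$. ∎

**Proposition 5.** Balance gives
$$\langle x,\mathcal Lx\rangle=\tfrac12\sum_{i,j}(x_i-x_j)\cdot K_{ji}(x_i-x_j)\ge0,$$
so $e^{-t\mathcal L}$ is a Euclidean contraction. Put $z=\int_0^te^{-(t-s)\mathcal L}(I\otimes\sigma)\,dW$ and $y=x-\bar x-z$. Use the norm $\|y\|^2=\frac1n\sum_i\mathbb E|y_i|^2$. Then $\|z(t)\|^2=\mathsf q(t)$, which is nondecreasing.

Each $z_i$ is Gaussian with covariance at most $|\sigma|^2tI$. Polynomial growth thus gives $\|f(\bar x+z,t)-f(\bar x,t)\|\le C\|z\|$. By (A1) and the positivity of $\mathcal L$,
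$$\|y(t)\|\le C\int_0^te^{\ell(t-s)}\|z(s)\|\,ds\le Ct\sqrt{\mathsf q(t)}.$$
This proves the first claim.

If $D^2f$ is bounded, the coupling cancels in the mean, and $\xi=x^\bullet-\bar x$ satisfies
$$d\xi=\Big[J\xi+O\Big(\frac1n\sum_i|x_i-\bar x|^2\Big)\Big]dt+\frac\sigma{\sqrt n}\,dW$$
for a standard Brownian motion $W$. Duhamel's formula gives the second claim. ∎
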